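\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\normal}{\mathsf{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\med}{median}

\title{Efficiency Bounds Determined by Intrinsic Dimension}
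\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference on a parameter $\theta(x)$ in smooth conditional moment and likelihood models that contain an unknown $\alpha$-H\"older nuisance function, when the covariates have intrinsic dimension $d$. The target is Lipschitz or constant, so the benchmark rate $r_n$ is $n^{-1/(d+2)}$ or $n^{-1/2}$. We show that the efficiency bound is a step function of $d$. Define $\kappa>1$ by $n^{-\kappa\alpha/d}=r_n$ and let $j$ be the largest integer below $\kappa$. The usable information $I_j$ is what remains of the score for $\theta$ after projecting out all nuisance derivatives up to order $j$. The classical semiparametric information is the first step, $I_1$. The benchmark rate is attainable if $I_j$ is positive, and it is missed by a polynomial factor if $I_j$ vanishes. For non-integer $\kappa$ and positive $I_j$, a debiased nearest neighbor estimator is asymptotically normal and matches our lower bound, constant included. It adapts to $d$, and for $\alpha\le1$ none of the results depends on the ambient dimension.
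\end{abstract}

\section{Introduction}

In many econometric and causal models, the parameter of interest is accompanied by an unknown function of the covariates. One observes $n$ independent copies of a covariate $X\in\reals^D$ and an outcome $O$. A target $\theta(X)\in\reals$ and a nuisance $\nu(X)\in\reals^p$ satisfy either a conditional moment restriction on a known function $Y\in\reals^m$ of $O$,
\begin{equation}\label{eq:moment}
\E\big[\,Y-F(\theta(X),\nu(X))\mid X\,\big]=0,
\end{equation}
or a conditional likelihood restriction,
\begin{equation}\label{eq:lik}
O\mid X\ \sim\ f\big(\cdot\,;\theta(X),\nu(X)\big).
\end{equation}
The functions $F$ and $f$ are known. Treatment effects under unconfoundedness, discrete choice with an unknown baseline, and variance components all take this form (see Appendix~\ref{app:examples}).

\citet{kls} showed that the difficulty of inference in conditional moment models is governed by the intrinsic dimension $d$ of $X$. When the whole moment function is Lipschitz in the covariates, their sub-sampled nearest neighbor estimator is asymptotically normal at any polynomial rate slower than $n^{-1/(d+2)}$, even if $D>n$. This leaves two questions. What happens when the target is regular but the nuisance is rough, as is commonly believed of treatment effects? And what is the smallest variance that a valid procedure can have?

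For constant $\theta$, semiparametric theory answers the second question with an information bound in which $d$ does not appear \citep{chamberlain,severini,aichen}. That bound is not always attainable \citep{ritovbickel}, and \citet{robinsritov} called for an asymptotic theory that takes the dimension into account. For particular functionals, such as a variance or a treatment effect, the smoothness at which the classical rate is lost is now known \citep{robins08,robins09,shen,kennedy}. These results do not say where the threshold lies in a general model, or what replaces the classical bound when the rate survives and the bound does not.

\emph{We determine the efficiency bound in models \eqref{eq:moment} and \eqref{eq:lik} as a function of the intrinsic dimension. It is a staircase, possibly with infinitely many steps, and the classical bound is its first step.}

Suppose that $\nu$ is $\alpha$-H\"older and that $\theta$ is $L_\theta$-Lipschitz. We treat two cases together:
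\begin{equation}\label{eq:kappa}
\begin{array}{lll}
\text{heterogeneous } (L_\theta>0): & r_n=n^{-1/(d+2)}, & \kappa=d/\{\alpha(d+2)\},\\[2pt]
\text{constant } (L_\theta=0): & r_n=n^{-1/2}, & \kappa=d/(2\alpha).
\end{array}
\end{equation}
We assume $\kappa>1$ throughout. Let $j$ be the largest integer strictly below $\kappa$. In the likelihood model, the quantity that decides the problem is
\[
I_j=\min_{(c_\gamma)}\ \E\bigg[\bigg(\frac{\partial_\theta f}{f}-\sum_{1\le|\gamma|\le j}c_\gamma\frac{\partial_\nu^\gamma f}{f}\bigg)^2\ \bigg|\ X\bigg],
\]
and there is an analogous formula in the moment model. For non-integer $\kappa$, the smallest asymptotic variance in the constant case is $1/\E[I_j]$. In the heterogeneous case, $I_j$ gives the exact length of the best one-sided confidence interval for $\theta(x)$.

The steps can be large. Take a randomized trial with equally likely doses $0,1,2$, a logistic response, and an unknown Lipschitz baseline. Near the success probabilities $1/9,1/5,1/3$, the efficiency bound for the log odds ratio is as follows.
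\begin{center}
\begin{tabular}{lccc}
\toprule
intrinsic dimension & $d=3$ & $d=5$ & $d\ge7$\\
\midrule
classical variance bound & $10.4$ & $10.4$ & $10.4$\\
smallest attainable variance & $10.4$ & $796$ & root-$n$ rate impossible\\
\bottomrule
\end{tabular}
\end{center}

The mechanism is simple. Oscillations of $\nu$ on scales below the nearest neighbor distance $n^{-1/d}$ act like independent random effects of size $n^{-\alpha/d}$. Their $k$-th moments move the law of an observation by $n^{-k\alpha/d}$ in the directions of the $k$-th nuisance derivatives. For $k<\kappa$ this is much larger than $r_n$, so these moments behave as additional free parameters. For $k>\kappa$ it is negligible. We prove that this accounts for the entire loss of information.

The argument has four parts. First, we show that any smooth score that is orthogonal to order $j$ can be debiased with nearest neighbors, leaving a bias of order $n^{-(j+1)\alpha/d}$ up to logarithms (Theorem~\ref{thm:normal}). Second, for every regular covariate distribution we construct mixtures of nuisance functions whose likelihood ratio is asymptotically Gaussian with information exactly $I_j$ (Theorem~\ref{thm:mixtures}). Third, we choose the score and the weights so that the two sides meet (Theorem~\ref{thm:main}). Fourth, we select $j$ from the covariates alone (Proposition~\ref{prop:adapt}).

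We assume bounded scores, a constant rank condition, and known $\alpha$ and $L_\theta$. At integer $\kappa$ we obtain the rate but not the constant. When $I_j=0$ we prove a polynomial loss but do not find its exact exponent.

\paragraph{Structure of the paper.} \S\ref{sec:prelim} defines the information and the estimator, and \S\ref{sec:assumptions} lists the assumptions. \S\ref{sec:general} contains the two general results and \S\ref{sec:main} the main theorem. Related work, examples and all proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

The covariates have law $\mu$ on the unit ball $\cX$ of $\reals^D$, and $x\in\supp\mu$ is the target point. We write $z$ for a generic covariate value and $B(z,r)$ for a closed Euclidean ball. The pair $(\theta(z),\nu(z))$ takes values in a compact set $\cK\subset\reals^{1+p}$.

Both models come with a statistic $Y$ such that $\|Y\|\le\bar y$ and
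\[
\eta(z):=\E[Y\mid X=z]=F(\theta(z),\nu(z)).
\]
In the likelihood model, $Y$ is supplied by Lemma~\ref{lem:score}. Fix $\lambda\in(0,\bar y^2)$ and let $\cS$ be the set of symmetric $m\times m$ matrices with spectrum in $[\lambda,\bar y^2]$. Arguments $\Sigma\in\cS$ matter only in the moment model.

\subsection{Information of order $j$}

Let $\gamma$ be a multi-index in the coordinates of $\nu$. Define
\[
\begin{array}{lll}
\text{likelihood model:}& S_\theta=\partial_\theta f/f, & S_\gamma=\partial^\gamma_\nu f/f,\\[2pt]
\text{moment model:}& S_\theta=(\partial_\theta F)^\top\Sigma^{-1}(Y-F), & S_\gamma=(\partial_\nu^\gamma F)^\top\Sigma^{-1}(Y-F).
\end{array}
\]
Inner products of these functions are taken under $f(\cdot\,;\theta,\nu)$ in the first case. In the second they are taken under any law for which $Y$ has mean $F(\theta,\nu)$ and covariance $\Sigma$.

\begin{definition}
Let $\sum_{1\le|\gamma|\le j}c_\gamma S_\gamma$ be the orthogonal projection of $S_\theta$ on the span of these $S_\gamma$, with the coefficient vector of least norm. The \textbf{projected score} and the \textbf{information of order $j$} are
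\[
S^*=S_\theta-\sum_{1\le|\gamma|\le j}c_\gamma S_\gamma,\qquad I_j(\theta,\nu,\Sigma)=\E[(S^*)^2].
\]
\end{definition}

Projected scores go back to \citet{small} and \citet{waterman}. We have $I_1\ge I_2\ge\cdots$, and $I_1$ is the classical efficient information. In the moment model, $I_j$ is the squared Mahalanobis distance from $\partial_\theta F$ to the span of the first $j$ derivatives of $F$ in $\nu$.

\subsection{Debiased nearest neighbor estimation}

For vectors $v_1,\dots,v_R$, let $U_k(v_1,\dots,v_R)$ be the average of $v_{l_1}\otimes\cdots\otimes v_{l_k}$ over all ordered $k$-tuples of distinct indices, with $U_0=1$.

\begin{algo}[Debiased nearest neighbor estimation]\label{alg:general}
The input is a real-valued score $\psi(o;\theta,\eta,\Sigma)$, integers $b$ and $R$, a radius $h$, and a rule for choosing weights.
\begin{enumerate}
\item \textbf{Pilot.} Set aside $\lceil n^{3/4}\rceil$ observations. Let $\tilde\eta(z)$ and $\tilde\Sigma(z)$ be the mean and covariance of $Y$ over the $\lceil\sqrt n\rceil$ of them nearest to $z$, with eigenvalues clipped so that $\tilde\Sigma(z)\in\cS$. Let $(\tilde\theta(z),\tilde\nu(z))$ minimize $\|F-\tilde\eta(z)\|$ over $\cK$. A subscript $i$ denotes evaluation at $X_i$.
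\item \textbf{Grouping.} Choose a maximal $h$-separated subset of the remaining covariates and form its Voronoi cells. Cut each cell into groups of $2Rb$ observations, leaving out fewer than $2Rb$. Split each group uniformly at random into two halves, each made of $R$ blocks of size $b$.
\item \textbf{Local estimates.} For each member $i$ of a group and each block $l$ of the opposite half, find the least-norm weights on the block that reproduce the value at $X_i$ of every polynomial of degree less than $\alpha$. Call $i$ \emph{active} if all $R$ weight vectors exist and have squared norm at most $b^{-3/4}$. Let $\hat\eta_{il}$ be the corresponding weighted sum of the $Y$'s.
\item \textbf{Debiasing.} For active $i$, set
\[
\hat\psi_i(\theta)=\sum_{k=0}^R\frac1{k!}\,\partial_\eta^k\psi(O_i;\theta,\tilde\eta_i,\tilde\Sigma_i)\big[U_k(\hat\eta_{i1}-\tilde\eta_i,\dots,\hat\eta_{iR}-\tilde\eta_i)\big].
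\]
\item \textbf{Estimation.} Choose weights $K_i\in[0,1]$, equal to zero for all $i$ that are not active. Let $\hat\theta$ be the root of $\Psi(\theta)=\sum_iK_i\hat\psi_i(\theta)$ nearest to $\tilde\theta(x)$. With $\hat J_i=-\hat\psi_i'(\hat\theta)$, also report
\[
\hat\sigma=\frac{\big(\sum_iK_i^2\hat\psi_i(\hat\theta)^2\big)^{1/2}}{\sum_iK_i\hat J_i},\qquad
\hat\beta=\frac{L_\theta\sum_iK_i\hat J_i\|X_i-x\|}{\sum_iK_i\hat J_i}.
\]
\end{enumerate}
\end{algo}

If $\alpha\le1$, then $\hat\eta_{il}$ is a block average and every member of a group is active. The output may be defined arbitrarily when the last step is undefined; the probability of this will tend to zero.

Fix a level $\delta\in(0,1/2)$ and let $q=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function.

\begin{algo}[Efficient estimation]\label{alg:efficient}
Run Algorithm~\ref{alg:general} with the projected score of order $j$, in the form given by Lemma~\ref{lem:score}. Take $b=\lceil\log n\rceil$ and a fixed $R\ge2+2d/(\alpha\wedge1)$. Let $h$ be the distance from $x$ to its $b^2$-th nearest covariate. Put $\hat I_i=I_j(\tilde\theta_i,\tilde\nu_i,\tilde\Sigma_i)$, define $\hat\omega>0$ by
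\[
\sum_{i\text{ active}}\big(\hat\omega-2L_\theta\|X_i-x\|\big)_+^2\,\hat I_i=q^2,
\]
and use $K_i=(1-2L_\theta\|X_i-x\|/\hat\omega)_+$ for active $i$. Report the lower confidence bound $\hat c=\hat\theta-\hat\beta-q\hat\sigma$.
\end{algo}

In the constant case all active observations have weight one and $\hat\beta=0$.

\subsection{Intrinsic dimension}

\begin{definition}
The measure $\mu$ is \textbf{$d$-regular} if $C_\mu^{-1}r^d\le\mu(B(z,r))\le C_\mu r^d$ for all $z\in\supp\mu$ and $0<r\le1$.
\end{definition}

This is a two-sided form of the homogeneity used by \citet{kpotufe} and \citet{kls}. It covers densities bounded above and below on compact manifolds, as well as self-similar fractals, so $d>0$ need not be an integer.

\section{Assumptions}\label{sec:assumptions}

\begin{assumption}[Model]\label{ass:model}
In the moment model, $F$ is $C^\infty$ near $\cK$, and on $\cK$ it is injective with a Jacobian of full column rank. In the likelihood model, $f(o;\theta,\nu)$ is a density with respect to a probability measure. Near $\cK$ it is bounded away from zero and $C^\infty$ in $(\theta,\nu)$, and $f$ and each of its derivatives are bounded uniformly in $o$. On $\cK$ the family is identifiable with nonsingular Fisher information.
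\end{assumption}

\begin{assumption}[Distributions]\label{ass:class}
The measure $\mu$ is $d$-regular. The class $\cP$ consists of all laws of the model with $X\sim\mu$ such that, on $\cX$, the function $\theta$ is $L_\theta$-Lipschitz and $\|\nu\|_{C^\alpha}\le L_\nu$. In the moment model we also require $\Var(Y\mid X=z)\in\cS$. If $\alpha>1$, then $D$ is fixed.
\end{assumption}

Here $C^\alpha$ is the usual H\"older norm, involving derivatives of order less than $\alpha$; thus $\alpha=1$ means Lipschitz. Since $\kappa>1$, values $\alpha\ge1$ occur only in the constant case.

\begin{assumption}[Rank at order $j$]\label{ass:rank}
The span of $\{S_\gamma:1\le|\gamma|\le j\}$ has constant dimension near $\cK$.
\end{assumption}

The Moore--Penrose inverse is smooth on matrices of fixed rank, so Assumption~\ref{ass:rank} makes $c_\gamma$ and $I_j$ smooth in $(\theta,\nu,\Sigma)$.

Efficiency is measured near a \emph{baseline} $P_0\in\cP$ that lies strictly inside the model. Precisely, its target is a constant $\theta_0$, and for some $c_0>0$ the points $(\theta_0,\nu_0(z))$ are at distance at least $c_0$ from the complement of $\cK$ and $\|\nu_0\|_{C^\alpha}\le L_\nu-c_0$. In the moment model, $\Sigma_0(z)=\Var_{P_0}(Y\mid X=z)$ must have eigenvalues at least $\lambda+c_0$ and be H\"older with some positive exponent. We abbreviate $I_j(z)=I_j(\theta_0,\nu_0(z),\Sigma_0(z))$.

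Let $\cP(t)$ be the set of $P\in\cP$ for which $\|\theta-\theta_0\|_\infty$, $\|\nu-\nu_0\|_{C^\alpha}$ and $\sup_z\mathrm{TV}(P(\cdot\mid z),P_0(\cdot\mid z))$ are all at most $t$.

\begin{definition}
A lower confidence bound $\hat c$ is \textbf{valid} if $\limsup_n\sup_{P\in\cP}P(\hat c>\theta(x))\le\delta$. Its \textbf{local excess length} is
\[
\cE_n(\hat c,t)=\sup_{P\in\cP(t)}\med_P\big(\theta(x)-\hat c\big).
\]
\end{definition}

The objects $\mu$, $x$ and $P_0$ may change with $n$, and so may $D$ when $\alpha\le1$, provided the constants above stay fixed. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $b$.

\section{Guarantees for orthogonal scores and a general lower bound}\label{sec:general}

Our first result applies to any score with the following property.

\begin{definition}\label{def:orth}
A score $\psi(o;\theta,\eta,\Sigma)$ is \textbf{orthogonal to order $j$} if it is $C^\infty$ in $(\theta,\eta)\in\reals^{1+m}$, it and each of its derivatives are uniformly bounded, and the following hold for all $P\in\cP$, $z$ and $\Sigma\in\cS$.
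\begin{enumerate}
\item The map $v\mapsto\E[\psi(O;\theta(z),v,\Sigma)\mid X=z]$ and its derivatives up to order $j$ vanish at $v=\eta(z)$.
\item At $(\theta(z),\eta(z),\Sigma)$, both $\Var(\psi\mid X=z)$ and $-\E[\partial_\theta\psi\mid X=z]$ are at least $c$.
\end{enumerate}
\end{definition}

Let $\cF$ be the $\sigma$-field generated by the pilot sample, the covariates and the grouping. Let $v_i$ and $J_i$ be the two quantities in the second item at $z=X_i$ and $\Sigma=\tilde\Sigma_i$. Put
\[
N=\sum_iK_i^2,\qquad \pi=\max_{i\text{ active}}\|\tilde\eta_i-\eta_i\|,\qquad\tau=b^{1/8}h^\alpha,
\]
\[
\sigma_n=\frac{(\sum_iK_i^2v_i)^{1/2}}{\sum_iK_iJ_i},\qquad
\beta_n=\frac{L_\theta\sum_iK_iJ_i\|X_i-x\|}{\sum_iK_iJ_i},\qquad
\bar\theta=\frac{\sum_iK_iJ_i\theta_i}{\sum_iK_iJ_i}.
\]
Note that $|\bar\theta-\theta(x)|\le\beta_n$.

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Let Assumptions~\ref{ass:model} and~\ref{ass:class} hold, and take any sequence of laws in $\cP$. Run Algorithm~\ref{alg:general} with a score that is orthogonal to order $j\ge1$, a fixed $R\ge j$, $b\to\infty$, and $\cF$-measurable $h$ and $K_i$. Suppose that, with probability tending to one,
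\[
\sum_iK_i\le CN,\qquad \max_{i:K_i>0}L_\theta\|X_i-x\|\le C/\sqrt N,\qquad\pi+\tau\le b^{-3/8}.
\]
Suppose also that $N\to\infty$, $\tilde\theta(x)-\theta(x)\to0$ and $\sqrt N(\tau^{j+1}+\pi^{R+1})\to0$ in probability. Then
\[
\frac{\hat\theta-\bar\theta}{\sigma_n}\to_d\normal(0,1),\qquad\frac{\hat\sigma}{\sigma_n}\to_p1,\qquad\frac{\hat\beta-\beta_n}{\sigma_n}\to_p0.
\]
\end{theorem}

The estimation error $\pi$ of the nuisance enters with an exponent that we may choose freely. Only the neighbor bias $\tau$ is tied to the order of orthogonality. For comparison, the root-$n$ condition for plugging in a nuisance estimate with the optimal error $n^{-\alpha/(2\alpha+d)}$ is $j>\kappa$ \citep{mackey}. That is one order more than we need, and the extra order can cost all of the information.

The second result shows that the first $j$ nuisance derivatives act as unknown parameters whenever $j<\kappa$. In the heterogeneous case let $\Delta_\omega(z)=(\omega-2L_\theta\|z-x\|)_+$ for $\omega>0$. In the constant case let $\Delta_\omega\equiv\omega$, where $\omega$ may have either sign.

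\begin{theorem}[Least Favorable Mixtures]\label{thm:mixtures}
Let Assumptions~\ref{ass:model}--\ref{ass:rank} hold for some $1\le j<\kappa$, and let $P_0$ be a baseline. There is $\epsilon_0>0$ with the following property. Let $\omega$ be a sequence with $n^{-\epsilon_0}\le|\omega|/r_n\le n^{\epsilon_0}$ and
\[
n\int\Delta_\omega^2I_j\,d\mu\to s^2<\infty,\qquad s\ge0.
\]
Then there are $t_n\to0$ and priors $\Pi_-,\Pi_+$ on $\cP(t_n)$ under which the target equals fixed functions $\theta^-$ and $\theta^+=\theta^-+\Delta_\omega$. The resulting laws $\PP_\pm$ of the sample are mutually absolutely continuous, and
\[
\log\frac{d\PP_+}{d\PP_-}\to_d\normal(-s^2/2,\,s^2)\quad\text{under }\PP_-.
\]
In the constant case $\theta^-=\theta_0$, and the log likelihood ratio equals $\omega V_n-s^2/2+o_p(1)$, where neither $\PP_-$ nor the statistic $V_n$ depends on $\omega$.
\end{theorem}

The proofs are in Appendices~\ref{app:normal} and~\ref{app:mixtures}.

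\section{Main theorem: the efficiency bound in intrinsic dimension $d$}\label{sec:main}

From now on $j$ is the largest integer strictly below $\kappa$. The proofs for this section are in Appendix~\ref{app:main}.

\subsection{Optimal confidence bounds}

We first put the projected score in the form required by Theorem~\ref{thm:normal}.

\begin{lemma}[Orthogonality of the projected score]\label{lem:score}
Let Assumptions~\ref{ass:model} and~\ref{ass:class} hold. In the likelihood model there is a bounded statistic $Y$ whose mean $F(\theta,\nu)$ satisfies the conditions that Assumption~\ref{ass:model} places on $F$. In both models there is a smooth map $H$ with $H(F(\theta,\nu))=\nu$ near $\cK$. If Assumption~\ref{ass:rank} holds and $I_j>0$ on $\cK\times\cS$, then
\[
\psi(o;\theta,\eta,\Sigma)=\chi(\theta,\eta)\,S^*(o;\theta,H(\eta),\Sigma)
\]
is orthogonal to order $j$, for a smooth cutoff $\chi$ that equals one near $\{(\theta,F(\theta,\nu)):(\theta,\nu)\in\cK\}$.
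\end{lemma}

When $I_j>0$, define $\omega_n>0$ by
\begin{equation}\label{eq:omega}
n\int\big(\omega_n-2L_\theta\|z-x\|\big)_+^2\,I_j(z)\,d\mu(z)=q^2.
\end{equation}
Regularity of $\mu$ gives $\omega_n\asymp r_n$.

\begin{theorem}[Efficiency Bound]\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:rank} hold, and let $P_0$ be a baseline.
\begin{enumerate}
\item[(i)] Suppose $I_j>0$ on $\cK\times\cS$. Every valid bound $\hat c$, even one that uses $\mu$ and $P_0$, satisfies
\[
\liminf_n\ \cE_n(\hat c,t)/\omega_n\ge1\quad\text{for all }t>0.
\]
\item[(ii)] If in addition $\kappa$ is not an integer, the conclusions of Theorem~\ref{thm:normal} hold for Algorithm~\ref{alg:efficient}. Its bound $\hat c$ is valid, and
\[
\lim_{t\downarrow0}\,\limsup_n\ \cE_n(\hat c,t)/\omega_n=1.
\]
\item[(iii)] If $I_j>0$ on $\cK\times\cS$ and $\kappa$ is an integer, some valid bound has median excess length $O(r_n)$ uniformly over $\cP$.
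\item[(iv)] If $I_j(z)=0$ for all $z$, there is $\epsilon_0>0$ such that every valid bound has $\cE_n(\hat c,t)\ge n^{\epsilon_0}r_n$ for each $t>0$ and all large $n$.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:efficient} does not use $P_0$, so one procedure is optimal at all baselines. In the heterogeneous case it attains the rate $n^{-1/(d+2)}$ itself, with the optimal constant, although the nuisance is not Lipschitz.

\paragraph{Plug-in confidence intervals.} In the setting of (ii), Theorem~\ref{thm:normal} also shows that the two-sided interval $\hat\theta\pm\{\hat\beta+\Phi^{-1}(1-\delta/2)\hat\sigma\}$ has asymptotic coverage at least $1-\delta$, uniformly over $\cP$.

\subsection{Optimal variance for a constant target}

For constant $\theta$ the result takes the standard form of an efficiency bound.

\begin{corollary}[Local Asymptotic Minimax Bound]\label{cor:lam}
In the setting of Theorem~\ref{thm:main}(ii), let $L_\theta=0$ and $\bar I_j=\int I_j\,d\mu$. For all estimators $T_n$, all $t>0$, and every continuous nondecreasing $\mathcal L:[0,\infty)\to[0,\infty)$,
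\[
\liminf_n\sup_{P\in\cP(t)}\E_P\,\mathcal L\Big(\sqrt{n\bar I_j}\,|T_n-\theta|\Big)\ \ge\ \E\,\mathcal L\big(|\normal(0,1)|\big).
\]
The estimator of Algorithm~\ref{alg:efficient} satisfies $\sqrt{n\bar I_j}\,(\hat\theta-\theta)\to_d\normal(0,1)$ along every sequence $P_n\in\cP(t_n)$ with $t_n\to0$.
\end{corollary}

In this setting the classical bound is therefore attainable if and only if $\bar I_j=\bar I_1$. Equality holds in every dimension when the model is affine in the nuisance.

\subsection{Adaptive choice of $j$}

Algorithm~\ref{alg:efficient} depends on $d$ only through the integers $j$ and $R$. Both can be read off the neighbor distance $h$.

\begin{proposition}[Adaptive Efficiency]\label{prop:adapt}
Let $\hat d=\log n/\log(1/h)$, and let $\hat\kappa$ be given by \eqref{eq:kappa} with $\hat d$ in place of $d$. Run Algorithm~\ref{alg:efficient} with order $\lceil\hat\kappa\rceil-1$ and $R=3+\lceil2\hat d/(\alpha\wedge1)\rceil$, returning any output if it is undefined for these values. Then Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:lam} remain true.
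\end{proposition}

\begin{thebibliography}{99}

\bibitem[Ai and Chen(2003)]{aichen}
C.~Ai and X.~Chen. Efficient estimation of models with conditional moment restrictions containing unknown functions. \emph{Econometrica}, 71:1795--1843, 2003.

\bibitem[Armstrong and Koles\'ar(2018)]{armstrong}
T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.

\bibitem[Athey et~al.(2019)]{grf}
S.~Athey, J.~Tibshirani, and S.~Wager. Generalized random forests. \emph{Annals of Statistics}, 47:1148--1178, 2019.

\bibitem[Bonhomme et~al.(2024)]{bonhomme}
S.~Bonhomme, K.~Jochmans, and M.~Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304, 2024.

\bibitem[Calinescu et~al.(2005)]{ckr}
G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing}, 34:358--372, 2005.

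\bibitem[Chamberlain(1992)]{chamberlain}
G.~Chamberlain. Efficiency bounds for semiparametric regression. \emph{Econometrica}, 60:567--596, 1992.

\bibitem[Donoho(1994)]{donoho}
D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22:238--270, 1994.

\bibitem[Gu(2026)]{gu}
Y.~Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

\bibitem[Hou and Li(2026)]{houli}
Y.~Hou and Z.~Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

\bibitem[Hu and Simchi-Levi(2026)]{hu}
H.~Hu and D.~Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

\bibitem[Juergens(2026)]{juergens}
J.~R. Juergens. Orthogonal inference for conditional Z-estimation without cross-fitting: a distributional nearest-neighbor approach. arXiv:2610.38965, 2026.

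\bibitem[Kennedy et~al.(2024)]{kennedy}
E.~H. Kennedy, S.~Balakrishnan, J.~M. Robins, and L.~Wasserman. Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics}, 52:793--816, 2024.

\bibitem[Khosravi et~al.(2019)]{kls}
K.~Khosravi, G.~Lewis, and V.~Syrgkanis. Non-parametric inference adaptive to intrinsic dimension. arXiv:1901.03719, 2019.

\bibitem[Koltchinskii and Li(2023)]{koltchinskii}
V.~Koltchinskii and M.~Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

\bibitem[Kpotufe(2011)]{kpotufe}
S.~Kpotufe. $k$-NN regression adapts to local intrinsic dimension. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Lepski et~al.(1999)]{lns}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

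\bibitem[Liu and Neykov(2026)]{liuneykov}
S.~Liu and M.~Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

\bibitem[Mackey et~al.(2018)]{mackey}
L.~Mackey, V.~Syrgkanis, and I.~Zadik. Orthogonal machine learning: power and limitations. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Nemirovski(2000)]{nemirovski}
A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738. Springer, 2000.

\bibitem[Newey and Robins(2018)]{neweyrobins}
W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

\bibitem[Neyman and Scott(1948)]{neymanscott}
J.~Neyman and E.~L. Scott. Consistent estimates based on partially consistent observations. \emph{Econometrica}, 16:1--32, 1948.

\bibitem[Ritov and Bickel(1990)]{ritovbickel}
Y.~Ritov and P.~J. Bickel. Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics}, 18:925--938, 1990.

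\bibitem[Robins and Ritov(1997)]{robinsritov}
J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319, 1997.

\bibitem[Robins et~al.(2008)]{robins08}
J.~Robins, L.~Li, E.~Tchetgen, and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2:335--421, 2008.

\bibitem[Robins et~al.(2009)]{robins09}
J.~Robins, E.~Tchetgen Tchetgen, L.~Li, and A.~van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.

\bibitem[Severini and Wong(1992)]{severini}
T.~A. Severini and W.~H. Wong. Profile likelihood and conditionally parametric models. \emph{Annals of Statistics}, 20:1768--1802, 1992.

\bibitem[Shen et~al.(2020)]{shen}
Y.~Shen, C.~Gao, D.~Witten, and F.~Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48:3589--3618, 2020.

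\bibitem[Small and McLeish(1989)]{small}
C.~G. Small and D.~L. McLeish. Projection as a method for increasing sensitivity and eliminating nuisance parameters. \emph{Biometrika}, 76:693--703, 1989.

\bibitem[van der Vaart and Wellner(1996)]{vdvw}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Waterman and Lindsay(1996)]{waterman}
R.~P. Waterman and B.~G. Lindsay. Projected score methods for approximating conditional scores. \emph{Biometrika}, 83:1--13, 1996.

\end{thebibliography}

\appendix

\section{Related work}

Inference from locally weighted moment equations was developed for forests by \citet{grf}. \citet{kls} combined it with the adaptivity of nearest neighbors to intrinsic dimension \citep{kpotufe}. They also discuss nuisance functions, under first-order orthogonality and a rate condition on the nuisance estimate. \citet{juergens} studies orthogonal nearest neighbor inference without cross-fitting. These papers give sufficient conditions for asymptotic normality.

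Sharp smoothness thresholds have been found one functional at a time. \citet{robins08,robins09} treat missing-data means and conditional covariances, and \citet{shen} treat the residual variance. \citet{kennedy} treat heterogeneous effects, with recent refinements by \citet{houli} and \citet{liuneykov}. \citet{gu} and \citet{hu} obtain sharp rates for the partially linear model with black-box nuisance classes. Several of these works determine rates beyond the threshold, which we do not. Our results cover general smooth models and give exact constants. They also show that the threshold $d=4\alpha$ familiar from those problems is the first of a sequence of critical dimensions $4\alpha,6\alpha,8\alpha,\dots$.

Scores projected off higher nuisance derivatives were proposed by \citet{small} and \citet{waterman}. \citet{mackey} showed that higher-order orthogonality weakens the rate required of a nuisance estimate, and \citet{bonhomme} apply the projections to incidental parameter problems. In that literature the order is chosen by the analyst. We know of no earlier result showing that the dimension and the smoothness force a particular order on every estimator, so that $I_j$ with $1<j<\infty$ becomes an efficiency bound.

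Several of our tools are borrowed. The debiasing step is a Taylor estimator built from independent sub-samples, as in \citet{nemirovski} and \citet{koltchinskii}. The use of undersmoothed nuisance estimates on separate folds follows \citet{neweyrobins}. The triangular weights and the excess length criterion come from \citet{donoho} and \citet{armstrong}. Priors made of small bumps with prescribed moments are standard in lower bounds on rates \citep{lns,robins09,shen}; here they are tuned to produce a Gaussian limit experiment. The partition by balls of random radius is a simple version of that of \citet{ckr}.

\section{Examples}\label{app:examples}

\begin{example}[Randomized trial with logistic response]
Let $O=(T,W)$, where the dose $T$ is bounded, non-degenerate, independent of $X$, and has a known law. The response $W$ is Bernoulli with mean $G=(1+e^{-\nu-\theta T})^{-1}$. Suppose that $\theta\ne0$ and $G<1/2$ on $\cK$.

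We have $S_\theta=T(W-G)$. Also $\partial_\nu^kG$ is $G(1-G)$ times a polynomial in $G$ of degree exactly $k-1$, and $S_k$ is $W-G$ times the same polynomial. Hence
\[
I_j=\min_{\deg Q<j}\E\big[G(1-G)\,(T-Q(G))^2\big].
\]
If $T$ takes $M$ values, the rank in Assumption~\ref{ass:rank} is $\min(j,M)$, and $I_j=0$ for $j\ge M$ by interpolation. Now $T$ is an affine function of $\log(G/(1-G))$, and no derivative of this function vanishes on $(0,1/2)$. By Rolle's theorem, $I_j>0$ for $j<M$.

So, for $\kappa>1$, a constant log odds ratio can be estimated at the root-$n$ rate if and only if $d\le2M\alpha$. A Lipschitz one can be estimated at rate $n^{-1/(d+2)}$ if and only if $M\alpha\ge d/(d+2)$. If $T$ takes infinitely many values, then every $I_j$ is positive, and $I_j\to0$ by the Weierstrass theorem. The staircase then has infinitely many steps.

For $T$ uniform on $\{0,1,2\}$, $\theta=\log2$ and $\nu=-\log8$, the formula gives $1/I_1\approx10.37$ and $1/I_2=796.125$. These are the numbers in the introduction.
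\end{example}

\begin{example}[Two measurements per unit]
Suppose that, given $X$, the bounded variables $O_1,O_2$ are uncorrelated with mean $\nu(X)$ and variance $\theta$. With $\bar O=(O_1+O_2)/2$, this implies the moment model
\[
Y=\big(\bar O,\ \bar O^2,\ (O_1-O_2)^2/2\big),\qquad F=(\nu,\ \nu^2+\theta/2,\ \theta).
\]
For $j\ge2$ the nuisance derivatives span the first two coordinate axes, so $I_j=1/\Var(Y_3\mid X)$. At a baseline whose errors have the moments of independent normal variables up to order four, $I_1=1/\theta^2$ and $I_j=1/(2\theta^2)$ for $j\ge2$. The efficiency bound doubles as $d$ crosses $4\alpha$. Beyond that point the within-unit estimator from the problem of \citet{neymanscott}, which ignores the covariates, is efficient.
\end{example}

\begin{example}[Treatment effects]
For a binary treatment $T$ and a bounded outcome $W$, take $Y=(T,W,TW)$. Let $\nu=(e,g)$ consist of the propensity score and the control mean, so that $F=(e,\ g+\theta e,\ e(g+\theta))$. Since $\partial_e\partial_gF=(0,0,1)$, the nuisance derivatives of order at most two span $\reals^3$, and $I_2=0$. The threshold $\kappa=2$ is then $\alpha=d/4$ for a constant effect and $\alpha=d/(2d+4)$ for a Lipschitz effect, in agreement with \citet{robins09} and \citet{kennedy}. If $e$ is a known constant, then $F$ is affine in $g$ and $I_j=I_1$ for every $j$.
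\end{example}

\section{Proof of Theorem~\ref{thm:normal}}\label{app:normal}

We condition on $\cF$ and work on the event where the displayed conditions of the theorem hold. The outcomes outside the pilot sample are then independent, each with its conditional law given its covariate. Let $\psi_i$ and $\dot\psi_i$ be $\psi$ and $\partial_\theta\psi$ at $(O_i;\theta_i,\eta_i,\tilde\Sigma_i)$. Thus $\E\psi_i=0$, $\Var\psi_i=v_i$ and $\E\dot\psi_i=-J_i$.

The function $\eta=F(\theta,\nu)$ has bounded $C^\alpha$ norm, because $\theta$ is Lipschitz, and is constant when $\alpha>1$. A group has diameter at most $2h$. The weights of an active observation have $\ell_1$ norm at most $b^{1/2}b^{-3/8}=b^{1/8}$, and they reproduce the Taylor polynomial of $\eta$ at $X_i$. Therefore
\[
e_{il}:=\E\hat\eta_{il}-\eta_i\quad\text{satisfies}\quad\|e_{il}\|\le C\tau.
\]
Let $\Gamma_i=\max_l\|\hat\eta_{il}-\tilde\eta_i\|$. Hoeffding's inequality and $\pi+\tau\le b^{-3/8}$ give $(\E\Gamma_i^k)^{1/k}\le Cb^{-3/8}$ for $k\le2R$. Put $M_i=\pi+\sum_{k=1}^R\Gamma_i^k$. Since the derivatives of $\psi$ are bounded, for all $\theta$,
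\begin{equation}\label{eq:close}
|\hat\psi_i(\theta)-\psi_i|+|\hat\psi_i'(\theta)-\dot\psi_i|\le C(|\theta-\theta_i|+M_i),\qquad\E M_i^2\le Cb^{-3/4}.
\end{equation}

\begin{lemma}\label{lem:debias}
Suppose $R\ge j\ge1$ and $\pi+\tau\le b^{-3/8}$. Then $\Xi=\sum_iK_i(\hat\psi_i(\theta_i)-\psi_i)$ satisfies
\[
|\E\,\Xi|\le C(\tau^{j+1}+\pi^{R+1})\sum_iK_i,\qquad\Var\Xi\le Cb^{-1/2}N.
\]
\end{lemma}

\begin{proof}
Let $g_i(v)=\E\psi(O_i;\theta_i,v,\tilde\Sigma_i)$. Given the outcomes in the half opposite to $i$, the mean of $\hat\psi_i(\theta_i)-\psi_i$ is
\[
m_i=\sum_{k=0}^R\frac1{k!}\,\partial^kg_i(\tilde\eta_i)\big[U_k(\hat\eta_{i1}-\tilde\eta_i,\dots,\hat\eta_{iR}-\tilde\eta_i)\big].
\]

\emph{Bounding the mean.} The blocks are independent and $U_k$ is affine in each argument. So $\E m_i$ is obtained by replacing $\hat\eta_{il}-\tilde\eta_i$ with $w+e_{il}$, where $w=\eta_i-\tilde\eta_i$. Expanding, and using the symmetry of $\partial^kg_i$,
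\[
\E m_i=\sum_{k=0}^R\frac1{k!}\sum_{k'=0}^{R-k}\frac1{k'!}\,\partial^{k+k'}g_i(\tilde\eta_i)\big[U_k(e_{i1},\dots,e_{iR})\otimes w^{\otimes k'}\big].
\]
By Taylor's theorem the inner sum is $\partial^kg_i(\eta_i)[U_k(e_{i1},\dots,e_{iR})]+O(\tau^k\pi^{R+1-k})$. The leading term vanishes for $k\le j$ by orthogonality, and is $O(\tau^{j+1})$ for $k>j$. The remainder is $O(\tau^{R+1}+\pi^{R+1})$. This proves the first bound.

\emph{Bounding the variance.} Orthogonality gives $\|\partial^kg_i(\tilde\eta_i)\|\le C\pi^{j+1-k}$ for $k\le j$. With the moment bounds on $\Gamma_i$, this yields $\E m_i^2\le Cb^{-3(j+1)/4}\le Cb^{-3/2}$.

Let $\Xi_1$ be the part of $\Xi$ coming from the first halves of the groups. Given the second halves, its terms are independent. By \eqref{eq:close}, the expected conditional variance of $\Xi_1$ is at most $Cb^{-3/4}N$. Its conditional mean is $\sum K_im_i$, summed over first halves. Terms from different groups are independent, and each half has $Rb$ members. By the Cauchy--Schwarz inequality,
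\[
\Var\Big(\sum K_im_i\Big)\le Rb\sum K_i^2\,\E m_i^2\le Cb^{-1/2}N.
\]
The same bounds hold for the second halves.
\end{proof}

We now solve the estimating equation. When $K_i>0$ we have $|\theta_i-\theta(x)|\le C/\sqrt N$. The mean value theorem, \eqref{eq:close} and Lemma~\ref{lem:debias} give
\[
\Psi(\theta(x))=\sum_iK_i\psi_i+\sum_iK_i\dot\psi_i\,(\theta(x)-\theta_i)+o_p(\sqrt N).
\]
Replacing $\dot\psi_i$ by $-J_i$ changes the second sum by a centered term of variance $O(1)$. With $J=\sum_iK_iJ_i\asymp N$, we obtain
\begin{equation}\label{eq:psi}
\Psi(\theta(x))=\sum_iK_i\psi_i+J\,(\bar\theta-\theta(x))+o_p(\sqrt N)=O_p(\sqrt N).
\end{equation}
Similarly, for all $\theta$,
\begin{equation}\label{eq:slope}
|\Psi'(\theta)+J|\le CN|\theta-\theta(x)|+C\sum_iK_iM_i+O_p(\sqrt N).
\end{equation}
The last two terms do not depend on $\theta$, and they are $o_p(N)$ because $b\to\infty$.

With probability tending to one, therefore, $\Psi'\le-cN$ on an interval of fixed length centered at $\theta(x)$. By \eqref{eq:psi}, this interval contains exactly one root, at distance $O_p(N^{-1/2})$ from $\theta(x)$. Since the pilot is consistent, that root is $\hat\theta$. Combining \eqref{eq:psi} and \eqref{eq:slope},
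\[
\hat\theta-\bar\theta=J^{-1}\sum_iK_i\psi_i+o_p(N^{-1/2}).
\]
The summands are independent, centered and bounded, with total variance of order $N\to\infty$. Also $\sigma_n\asymp N^{-1/2}$. Lindeberg's theorem gives the normal limit.

Finally, \eqref{eq:close} and Chebyshev's inequality give
\begin{gather*}
\sum_iK_i^2\big(\hat\psi_i(\hat\theta)^2-v_i\big)=o_p(N),\qquad\sum_iK_i(\hat J_i-J_i)=o_p(N),\\
L_\theta\sum_iK_i(\hat J_i-J_i)\|X_i-x\|=o_p(\sqrt N).
\end{gather*}
These imply the claims about $\hat\sigma$ and $\hat\beta$. \qed

\section{Proof of Theorem~\ref{thm:mixtures}}\label{app:mixtures}

Write $\Delta=\Delta_\omega$. Scores and coefficients indexed by $z$ are evaluated at the baseline values $(\theta_0,\nu_0(z),\Sigma_0(z))$. The functions $c_\gamma(z)$ are bounded and H\"older with some positive exponent.

\paragraph{A smooth submodel.} For small $(\vartheta,u)\in\reals^{1+p}$ we define a density $g_z(o;\vartheta,u)$ with respect to $P_0(\cdot\mid z)$. In the likelihood model it is $f(o;\theta_0+\vartheta,\nu_0(z)+u)/f(o;\theta_0,\nu_0(z))$. In the moment model, with $F_0=F(\theta_0,\nu_0(z))$, it is
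\[
1+\big(F(\theta_0+\vartheta,\nu_0(z)+u)-F_0\big)^\top\Sigma_0(z)^{-1}(Y-F_0).
\]
In both cases the resulting law obeys the model with parameter $(\theta_0+\vartheta,\nu_0(z)+u)$. Each derivative of $g_z$ in $(\vartheta,u)$ is uniformly bounded. At the origin, $g_z=1$, $\partial_\vartheta g_z=S_\theta$ and $\partial_u^\gamma g_z=S_\gamma$.

\paragraph{Scales.} For a small $\epsilon_1>0$, put
\[
\ell=n^{-(1+\epsilon_1)/d},\qquad\ell'=\ell n^{-\epsilon_1},\qquad a=(\ell')^\alpha n^{-\epsilon_1}.
\]
These are the cell size, the width of the cell boundaries, and the amplitude of the perturbation. Since $r_n=n^{-\kappa\alpha/d}$ and $j<\kappa$, we can fix $\epsilon_1$ so that $r_nn^{\epsilon_1}=o(a^j)$. In the heterogeneous case we also require $\ell\le r_nn^{-2\epsilon_1}$, which is possible because $1/d>1/(d+2)$. We will take $\epsilon_0\le\epsilon_1$, so that
\begin{equation}\label{eq:scales}
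|\omega|=o(a^j),\qquad L_\theta\ell\le C|\omega|n^{-\epsilon_1}.
\end{equation}
Let $W=B(x,\omega/L_\theta)$ in the heterogeneous case and $W=\reals^D$ in the constant case.

\paragraph{Cells and bumps.} Let $z_1,z_2,\dots$ be a maximal $\ell$-separated subset of $\supp\mu$. By regularity this set is finite, and any ball of radius $4\ell$ contains at most $C$ of its points. For $\rho\in[2\ell,3\ell]$, let $A_k$ be the set of $z$ for which $k$ is the first index with $\|z-z_k\|<\rho$. These cells are disjoint, cover $\supp\mu$, and have mass at most $Cn^{-1-\epsilon_1}$.

Call $z$ a \emph{boundary point} if $\big|\|z-z_k\|-\rho\big|\le\ell'$ for some $k$. If $\rho$ is uniform on $[2\ell,3\ell]$, any given $z$ is a boundary point with probability at most $Cn^{-\epsilon_1}$. By Fubini's theorem we can fix $\rho$ so that the boundary points in $W$ have mass at most $Cn^{-\epsilon_1}\mu(W)$.

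Take a smooth $\chi_0:\reals\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Define
\[
\phi_k(z)=\chi_0\Big(\frac{\|z-z_k\|-\rho}{\ell'}\Big)\prod_{k'<k}\chi_0\Big(\frac{\rho-\|z-z_{k'}\|}{\ell'}\Big).
\]
Then $\phi_k$ vanishes outside $A_k$ and equals one at all non-boundary points of $A_k$. Near any point, at most $C$ bumps are nonzero and at most $C$ factors are nonconstant. A factor is nonconstant only at distance at least $\ell$ from its center.

It follows that, for any $\xi_k\in[-1,1]^p$, the derivatives of order $l\le\lceil\alpha\rceil$ of $\sum_ka\xi_k\phi_k$ are bounded by $Ca(\ell')^{-l}$. By interpolation,
\begin{equation}\label{eq:holder}
\Big\|\sum_ka\xi_k\phi_k\Big\|_{C^\alpha}\le Ca(\ell')^{-\alpha}=Cn^{-\epsilon_1}.
\end{equation}
For $\alpha\le1$ this uses only that the norm is $1$-Lipschitz, so $C$ does not depend on $D$.

\paragraph{The priors.} Let $\xi$ be uniform on $[-1,1]^p$. The monomials are linearly independent in $L_2$ of this law. Hence there are polynomials $Q_\gamma$, $1\le|\gamma|\le j$, with
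\[
\E[Q_\gamma(\xi)\,\xi^{\gamma'}]=\gamma!\,1\{\gamma=\gamma'\}\qquad\text{for }0\le|\gamma'|\le j.
\]
If $G$ has derivatives up to order $j+1$ bounded by $C$ near the origin, Taylor's theorem gives
\begin{equation}\label{eq:dual}
a^{-|\gamma|}\,\E[Q_\gamma(\xi)G(a\xi)]=\partial^\gamma G(0)+O(a).
\end{equation}

Let $\theta^-=\theta_0-\Delta/2$ in the heterogeneous case and $\theta^-=\theta_0$ in the constant case, and let $\theta^+=\theta^-+\Delta$. Both functions are $L_\theta$-Lipschitz. Under $\Pi_\pm$, the conditional laws are those of the submodel with
\[
\theta=\theta^\pm,\qquad\nu=\nu_0+\sum_ka\xi_k\phi_k,
\]
where the $\xi_k$ are independent. Under $\Pi_-$ they are uniform on $[-1,1]^p$. Under $\Pi_+$, the density of $\xi_k$ with respect to the uniform law is
\[
1-\Delta(z_k)\sum_{1\le|\gamma|\le j}c_\gamma(z_k)\,a^{-|\gamma|}Q_\gamma(\xi).
\]
This integrates to one, and it is positive for large $n$ by \eqref{eq:scales}. By \eqref{eq:holder} and the margin $c_0$ of the baseline, both priors are supported on $\cP(t_n)$ for some $t_n\to0$.

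\paragraph{Occupancy.} Fix an integer $k_0>1/\epsilon_1$. The probability that some cell holds more than $k_0$ covariates is at most $n(Cn^{-\epsilon_1})^{k_0}\to0$, and we discard this event. Call $i$ \emph{good} if $X_i$ is alone in its cell and is not a boundary point. The expected number of observations in $W$ that are not good is at most $Cn^{1-\epsilon_1}\mu(W)$.

\paragraph{The likelihood ratio.} Condition on the covariates, which have the same law under $\PP_-$ and $\PP_+$. Outcomes in different cells are independent. With respect to the baseline, the outcomes in $A_k$ have density $\Lambda_k^\pm=\E_{\Pi_\pm}G_k^\pm(a\xi_k)$, where
\[
G_k^\pm(u)=\prod_{i:X_i\in A_k}g_{X_i}\big(O_i;\ \theta^\pm(X_i)-\theta_0,\ \phi_k(X_i)u\big).
\]
These densities are positive, which gives mutual absolute continuity. The product has at most $k_0$ factors and $|\omega|\le a$, so $\Lambda_k^-=1+O(a)$. By \eqref{eq:dual},
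\[
\Lambda_k^+-\Lambda_k^-=\E\big[G_k^+(a\xi)-G_k^-(a\xi)\big]-\Delta(z_k)\sum_\gamma c_\gamma(z_k)\big(\partial^\gamma G_k^+(0)+O(a)\big).
\]
Put $\zeta_k=\Lambda_k^+/\Lambda_k^--1$. Under $\PP_-$ these variables are independent and centered, and the display shows that $|\zeta_k|\le C|\omega|$. They vanish for empty cells. They also vanish for cells not contained in $W$, because by \eqref{eq:scales} the function $\Delta$ is zero on such a cell and at $z_k$.

Now suppose that $A_k$ holds a single good observation $i$. The first term in the display is then $\Delta(X_i)(S_\theta+O(a))$, and $\partial^\gamma G_k^+(0)=S_\gamma+O(|\omega|)$, with the scores taken at $(X_i,O_i)$. We may replace $\Delta(z_k)c_\gamma(z_k)$ by $\Delta(X_i)c_\gamma(X_i)$, using \eqref{eq:scales} and the H\"older property of $c_\gamma$. Thus, for some $\epsilon_2\in(0,\epsilon_1]$ that does not depend on $\omega$,
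\begin{equation}\label{eq:zeta}
\zeta_k=\Delta(X_i)S_i^*+O(|\omega|n^{-\epsilon_2}),
\end{equation}
where $S_i^*$ is the projected score at $(X_i,O_i)$. Under $\PP_-$, the variable $S_i^*$ has conditional mean $O(a)$ and conditional second moment $I_j(X_i)+O(a)$. Note that $a\le n^{-\epsilon_2}$.

Set $\epsilon_0=\epsilon_2/(d+3)$. Then
\[
n^{-\epsilon_2}\,\omega^2\,n\mu(W)\le Cn^{(d+2)\epsilon_0-\epsilon_2}\to0.
\]
Hence the errors in \eqref{eq:zeta}, and the cells whose observations are not good, contribute $o_p(1)$ to the total variance. That is,
\[
\sum_k\E_-[\zeta_k^2\mid X_1,\dots,X_n]=\sum_i\Delta(X_i)^2I_j(X_i)+o_p(1)=s^2+o_p(1).
\]
The last step uses Chebyshev's inequality, since the middle sum has variance $O(\omega^2)$.

Because $\max_k|\zeta_k|\le C|\omega|\to0$, we get $\sum_k\zeta_k^2\to_ps^2$, and Lindeberg's theorem gives $\sum_k\zeta_k\to_d\normal(0,s^2)$. Therefore
\[
\log\frac{d\PP_+}{d\PP_-}=\sum_k\log(1+\zeta_k)=\sum_k\zeta_k-\frac{s^2}2+o_p(1)\to_d\normal(-s^2/2,s^2).
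\]
In the constant case, the cells and $\Pi_-$ do not depend on $\omega$. The same variance bound shows that $\sum_k\zeta_k=\omega V_n+o_p(1)$, where
\[
V_n=\sum_{i\text{ good}}\big(S_i^*-\E_-[S_i^*\mid X_1,\dots,X_n]\big).
\]
This completes the proof. \qed

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:score}}

Consider the likelihood model. At each point of $\cK$ the full score vector is a bounded statistic. The Jacobian of its mean at that point is the Fisher information, so its mean is an injective immersion on a neighborhood. Finitely many such neighborhoods cover $\cK$. The pairs in $\cK\times\cK$ that share none of them form a compact set disjoint from the diagonal. By identifiability, each such pair is separated by the probability of some event, and so are all nearby pairs. Finitely many events therefore suffice. Let $Y$ consist of these scores and indicators.

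In either model, an immersion that is injective on a compact set is an embedding of some neighborhood of that set. The $\nu$-coordinates of its inverse extend smoothly to a tubular neighborhood of the image, and this gives $H$. Take $\chi$ with compact support in the open set where $S^*(o;\theta,H(\eta),\Sigma)$ is defined and smooth. Then $\psi$ and each of its derivatives are bounded.

Fix $P$ and $z$, write $(\theta,\nu)=(\theta(z),\nu(z))$, and let $\nu'=H(v)$ for $v$ near $\eta(z)$. In the moment model, $S^*=A^\top(Y-F)$, where $A=\Sigma^{-1}(\partial_\theta F-\sum c_\gamma\partial_\nu^\gamma F)$ satisfies $A^\top\partial_\nu^\gamma F=0$ for $1\le|\gamma|\le j$. The conditional mean of $\psi(O;\theta,v,\Sigma)$ is
\[
A(\theta,\nu',\Sigma)^\top\big(F(\theta,\nu)-F(\theta,\nu')\big).
\]
In the likelihood model it is $\int S^*(\cdot\,;\theta,\nu')f(\cdot\,;\theta,\nu)$, and $\int S^*\partial_\nu^\gamma f=0$ at $(\theta,\nu')$ for $0\le|\gamma|\le j$. Expanding $F$ or $f$ around $\nu'$ shows that the mean is $O(\|\nu-\nu'\|^{j+1})=O(\|v-\eta(z)\|^{j+1})$. This proves the first item of Definition~\ref{def:orth}.

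At $v=\eta(z)$ we have $-\E\,\partial_\theta\psi=I_j(\theta,\nu,\Sigma)$. Indeed, this expectation equals $A^\top\partial_\theta F$ in the moment model and $\E[S^*S_\theta]$ in the likelihood model. The variance of $\psi$ is $I_j$ in the likelihood model. In the moment model it is
\[
A^\top\Var(Y\mid X=z)A\ge\lambda\bar y^{-2}A^\top\Sigma A=\lambda\bar y^{-2}I_j.
\]
By compactness $I_j$ is bounded away from zero, which proves the second item. \qed

\subsection{The pilot and the active observations}

For fixed $A>0$, let $W_A=B(x,Ar_n)$ in the heterogeneous case and $W_A=\cX$ in the constant case. In both cases $n\mu(W_A)\asymp r_n^{-2}$.

\begin{lemma}\label{lem:design}
Suppose $b\le\lceil\log n\rceil$, and $h\asymp(b^2/n)^{1/d}$ with probability tending to one. Along any sequence in $\cP$, the following hold with probability tending to one.
\begin{enumerate}
\item At $x$ and at every covariate outside the pilot sample, $\|\tilde\eta-\eta\|\le C(n^{-(\alpha\wedge1)/(4d)}+n^{-1/5})$.
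\item At most a fraction $Cb^{-1/4}$ of the observations in $W_A$ are not active.
\end{enumerate}
Moreover, $(\tilde\theta,\tilde\nu)$ is uniformly consistent at those points. In the moment model, along $P_n\in\cP(t_n)$ with $t_n\to0$, also $\max_i\|\tilde\Sigma_i-\Sigma_0(X_i)\|\to_p0$ over those covariates.
\end{lemma}

\begin{proof}
The query points are independent of the pilot sample. A ball of radius $Cn^{-1/(4d)}$ around any of them has mass at least $4n^{-1/4}$. It contains $\lceil\sqrt n\rceil$ pilot covariates except with probability $e^{-c\sqrt n}$. By Hoeffding's inequality and a union bound, all neighbor averages of $Y$ and $YY^\top$ are within $n^{-1/5}$ of their conditional means, with probability tending to one. The first claim follows from the H\"older property of $\eta$. Consistency of $(\tilde\theta,\tilde\nu)$ follows from the continuity of $F^{-1}$ on $F(\cK)$. On $\cP(t_n)$ the first two conditional moments of $Y$ are within $Ct_n$ of those of $P_0$, which are H\"older. This gives the claim about $\tilde\Sigma$.

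For the second claim, the pilot takes a fraction $O_p(n^{-1/4})$ of the observations in $W_A$. The centers of the cells are $h$-separated, and $h=o(r_n)$ in the heterogeneous case. So at most $C\mu(W_A)h^{-d}\le Cn\mu(W_A)/b^2$ nonempty cells have an observation in $W_A$. Each leaves out fewer than $2Rb$ observations, for a total fraction of at most $C/b$. If $\alpha\le1$ we are done.

Let $\alpha>1$, so that $W_A=\cX$ and $D$ is fixed. Fix a position in a group and a block of the opposite half. Under the random split, the $b+1$ observations that occupy them are exchangeable. Let $\mathsf H$ be the orthogonal projection of $\reals^{b+1}$ onto the evaluations, at these covariates, of polynomials of degree less than $\alpha$. Its trace is at most $C$. By Markov's inequality, the occupant $i$ of the fixed position has $\mathsf H_{ii}>b^{-3/4}/2$ with probability at most $Cb^{-1/4}$.

Otherwise the weights $\mathsf H_{ii'}/(1-\mathsf H_{ii})$, $i'\ne i$, reproduce those polynomials at $X_i$. Their squared norm is $\mathsf H_{ii}/(1-\mathsf H_{ii})\le b^{-3/4}$. A union bound over the $R$ blocks bounds the expected fraction of failures by $Cb^{-1/4}$. The groups are split independently, so the number of failures has conditional variance at most $Cnb$. Chebyshev's inequality finishes the proof.
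\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Parts (i) and (iv).} For (i), fix $\epsilon\in(0,1)$ and let $\omega=(1-\epsilon)\omega_n$. Since $\Delta_\omega\le(1-\epsilon)\Delta_{\omega_n}$, we have $n\int\Delta_\omega^2I_j\,d\mu\le(1-\epsilon)^2q^2$. For (iv), let $\omega=n^{\epsilon_0}r_n$, so that this integral is zero.

Suppose that a valid bound has $\cE_n(\hat c,t)<\omega$ along a subsequence. Along a further subsequence, Theorem~\ref{thm:mixtures} applies with some $s<q$. Consider the event $E=\{\hat c>\theta^-(x)\}$. Validity gives $\PP_-(E)\le\delta+o(1)$. Since $\theta^+(x)=\theta^-(x)+\omega$, the bound on the median gives $\PP_+(E)\ge1/2$.

Let $\Lambda=d\PP_+/d\PP_-$. For every $k>0$,
\[
\PP_+(E)\le k\,\PP_-(E)+1-\E_-\min(\Lambda,k).
\]
Take $k=\exp(sq-s^2/2)$. By the convergence in distribution of $\Lambda$, the upper limit of the right side is at most $\Phi(s-q)<1/2$. This is a contradiction.

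\paragraph{Part (ii): validity.} Take any sequence in $\cP$. Since $b\to\infty$, regularity and binomial concentration give $h\asymp(b^2/n)^{1/d}$ with probability tending to one. Thus Lemma~\ref{lem:design} applies. With Chebyshev's inequality, it shows that for deterministic $\omega\asymp r_n$ and uniformly bounded deterministic functions $w$,
\begin{equation}\label{eq:lln}
\sum_{i\text{ active}}\Delta_\omega(X_i)^2w(X_i)=n\int\Delta_\omega^2w\,d\mu+o_p(1).
\end{equation}
The $\hat I_i$ lie in $[c,C]$, and the sum that defines $\hat\omega$ is monotone. So \eqref{eq:lln} with $w=1$ gives $\hat\omega\asymp r_n$ with probability tending to one. It follows that $N\asymp\hat\omega^{-2}\asymp r_n^{-2}$. The weights are supported in some $W_A$, so $\sum_iK_i\le CN$. Also $L_\theta\|X_i-x\|\le\hat\omega/2\le C/\sqrt N$ when $K_i>0$.

Up to logarithmic factors, $\sqrt N\tau^{j+1}$ is of order $n^{(\kappa-j-1)\alpha/d}$. This tends to zero because $j+1>\kappa$. The choice of $R$ gives $R\ge j$ and $\pi^{R+1}=o_p(n^{-1/2})$. Both $\pi$ and $\tau$ are polynomially small. All conditions of Theorem~\ref{thm:normal} therefore hold. Since $\bar\theta-\theta(x)\le\beta_n$,
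\[
P(\hat c>\theta(x))\le P\big((\hat\theta-\bar\theta)/\sigma_n>q+o_p(1)\big)\to\delta.
\]
The sequence was arbitrary, so $\hat c$ is valid.

\paragraph{Part (ii): length.} It suffices to consider sequences $P_n\in\cP(t_n)$ with $t_n\to0$. By Lemma~\ref{lem:design} and the formulas in the proof of Lemma~\ref{lem:score}, each of $\hat I_i$, $J_i$ and $v_i$ equals $I_j(X_i)(1+o_p(1))$, uniformly in $i$.

The map $\omega\mapsto\omega^{-2}\int\Delta_\omega^2I_j\,d\mu$ is nondecreasing for $\omega>0$. Applying \eqref{eq:lln} with $w=I_j$ at $\omega=(1\pm\epsilon)\omega_n$ therefore gives $\hat\omega/\omega_n\to_p1$.

By construction, $\sum_iK_i^2\hat I_i=q^2/\hat\omega^2$, and $2L_\theta\|X_i-x\|=\hat\omega(1-K_i)$ when $K_i>0$. Hence
\[
2\beta_n+q\sigma_n=(1+o_p(1))\,\hat\omega\ \frac{\sum_iK_i(1-K_i)\hat I_i+\sum_iK_i^2\hat I_i}{\sum_iK_i\hat I_i}=(1+o_p(1))\,\omega_n.
\]
It follows that
\[
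\theta(x)-\hat c\le\omega_n-(\hat\theta-\bar\theta)+o_p(r_n).
\]
Here $(\hat\theta-\bar\theta)/\sigma_n\to_d\normal(0,1)$ and $\sigma_n\asymp r_n$. The median of the left side is thus at most $(1+o(1))\omega_n$. Part (i) gives the matching lower bound.

\paragraph{Part (iii).} Now $\kappa=j+1$. Use the same score and the same $R$, but let $b$ be a large constant and $h=(b^2/n)^{1/d}$. Give weight one to the active observations in $W_1$ and zero to all others. By Lemma~\ref{lem:design}, $N=\sum_iK_i\asymp r_n^{-2}$ with probability tending to one.

We have $\tau^{j+1}=O(r_n)$, so Lemma~\ref{lem:debias} gives $\Xi=O_p(\sqrt N)$. For fixed $b$ the functions $\hat\psi_i'$ are bounded, and therefore $\Psi(\theta(x))=O_p(\sqrt N)$. The $M_i$ are bounded and conditionally independent across groups, so $\sum_iK_iM_i\le Cb^{-3/8}N+o_p(N)$.

For $b$ large enough, \eqref{eq:slope} again gives $\Psi'\le-cN$ on a fixed interval around $\theta(x)$, with probability tending to one. Hence $\hat\theta-\theta(x)=O_p(r_n)$ along every sequence in $\cP$, and so uniformly over $\cP$. Choose $A$ with $\limsup_n\sup_{\cP}P(|\hat\theta-\theta(x)|>Ar_n)\le\delta$. The bound $\hat\theta-Ar_n$ is valid, and its median excess length is at most $2Ar_n$ for large $n$. \qed

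\subsection{Proof of Corollary~\ref{cor:lam}}

We use the H\'ajek--Le Cam theorem in the following form \citep[Theorem 3.11.5]{vdvw}. Suppose that, for every real $u$, $\log(d\PP_{n,u}/d\PP_{n,0})=uZ_n-u^2/2+o_p(1)$ under $\PP_{n,0}$, where $Z_n\to_d\normal(0,1)$. Then all statistics $T_n'$ satisfy
\[
\sup_{U\subset\reals\text{ finite}}\ \liminf_n\ \max_{u\in U}\ \E_{n,u}\,\mathcal L(|T_n'-u|)\ge\E\,\mathcal L(|\normal(0,1)|).
\]
Apply Theorem~\ref{thm:mixtures} with $\omega=u/\sqrt{n\bar I_j}$ for $u\ne0$. It supplies such a family, with $\PP_{n,0}=\PP_-$, $\PP_{n,u}=\PP_+$ and $Z_n=V_n/\sqrt{n\bar I_j}$. Take $T_n'=\sqrt{n\bar I_j}\,(T_n-\theta_0)$. For large $n$, each $\PP_{n,u}$ is a mixture over laws in $\cP(t)$ with $\theta=\theta_0+\omega$, so its risk is at most the supremum over $\cP(t)$. This proves the lower bound.

For Algorithm~\ref{alg:efficient} we have $\bar\theta=\theta$ and $\sigma_n^2=\sum v_i/(\sum J_i)^2$, with sums over the active observations. The proof of part (ii) shows that both sums equal $n\bar I_j(1+o_p(1))$. Theorem~\ref{thm:normal} gives the normal limit. \qed

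\subsection{Proof of Proposition~\ref{prop:adapt}}

With probability tending to one, $h\asymp(b^2/n)^{1/d}$. Hence $\hat d\to_pd$ and $\hat\kappa\to_p\kappa$. Since $\kappa$ is not an integer, the selected order equals $j$ with probability tending to one. With probability tending to one, the selected $R$ also lies in a fixed finite set of values allowed in Algorithm~\ref{alg:efficient}.

The selection depends on the covariates only. The design estimates above hold simultaneously for these finitely many values of $R$, and Theorem~\ref{thm:normal} was proved conditionally on $\cF$. The proofs of Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:lam} therefore apply without change. \qed

\end{document}
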